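# HOW MANY CLIENTS DOES IT TAKE TO LEARN A RANDOM POLYNOMIAL THROUGH PRIVATE INPUT TRANSFORMS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Personalized client learning trains one shared model over a network while every client keeps a private transform of its input. Its purpose is to let many data-poor clients act as one data-rich learner. We determine when this is possible in a Gaussian model. The shared function is a random polynomial of fixed degree $K\ge3$ in $d$ Gaussian features, the labels carry unit Gaussian noise, and each client sees $m=d^{\alpha+o(1)}$ samples through its own unknown rotation. For $\alpha>2$ the speedup is linear: learning the model up to rotation takes $d^{K+o(1)}$ samples in total. For $\alpha<2$ and $m\ge\log d$, we prove that the necessary and sufficient number of clients is

$$\exp\Big((Kc_\alpha+o(1))\frac{\log^2d}{\log\log d}\Big),\qquad c_\alpha=\frac{2(K-\max\{\alpha,1\})}{K-2}.$$

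The lower bound holds for every estimator. It is attained by a decentralized method that needs one network-wide average. When $d\log d\le m$ and $\alpha<2$, the same law holds for arbitrary invertible affine transforms.

**Index Terms**— Personalized client learning (PCL), decentralized bilevel optimization, linear speedup, orbit recovery

## 1. INTRODUCTION

Data collected at different sites often describe one task in different coordinates. Speech recognition has long handled this with speaker-specific feature transforms [1]. Lu et al. [2] brought the idea to networks as personalized client learning (PCL), a bilevel problem whose lower level fits a private input transform and whose upper level fits a shared model. Their analysis, like later work on personalized bilevel problems [3], concerns stationary points under a strongly convex lower level and a stream of fresh samples. It leaves the motivating question open: when local data are limited, can more clients make up for it?

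For a private *output* layer on a shared linear representation, the answer is yes [4, 5], even with two samples per client [6]. General multi-task bounds [7, 8] cover private input layers too, but they are informative only if each client can fit its own parameters. The closest theory below that level is orbit recovery. In fixed dimension and at high noise, its sample complexity is set by the lowest degree of invariant polynomials that determine the signal [9, 10]; see also [11]. For cyclic shifts of a high-dimensional Gaussian signal, [12] located the noise level beyond which unknown shifts become costly. Tensor networks have been used for orbit recovery [13] and to describe orthogonal invariants [14], and [15] studies the alignment of two given random tensors.

To our knowledge, none of these results gives the number of clients needed when nobody can estimate their own transform and the dimension grows. We find this number for Gaussian features and a Gaussian random polynomial of degree $K$. The main contributions are as follows:

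- With $m\le d^{2-\delta}$ samples per client, for any fixed $\delta>0$, polynomially many clients learn a vanishing fraction of the model beyond degree two. Communication and computation are unrestricted.
- For $\log d\le m\le d^{2-\delta}$ we determine the limiting learning curve, with the exact constant in the exponent. A one-shot decentralized algorithm attains it.
- With $m\ge d^{2+\delta}$ and unknown rotations, linear speedup holds by a standard covering argument. We also give a polynomial-time method for this range, which uses a larger but still polynomial number of clients.

## 2. MOTIVATION AND PROBLEM FORMULATION

Let $V_l$ be the space of symmetric order-$l$ tensors over $\mathbb R^d$, of dimension $N_l\asymp d^l$. Let $H_l(z)\in V_l$ be the normalized Hermite tensor, whose coordinates are orthonormal when $z\sim N(0,I)$. The shared model is

$$h(z)=\sum_{l=1}^KN_l^{-1/2}\langle\theta_l,H_l(z)\rangle,\qquad\theta_l\in V_l .$$

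There are $n$ clients. Client $i$ holds $m$ samples from the distribution $\mathcal D_i$ of

$$x=O_iz,\qquad y=h(z)+\xi,\qquad z\sim N(0,I_d),\quad\xi\sim N(0,1),\tag{1}$$

where $O_i$ is an unknown orthogonal matrix, which we call a rotation. A rotation is what remains of an affine distortion after whitening. Corollary 1 treats unwhitened features.

With squared loss, the PCL problem of [2] reads

$$\min_{\hat h}\ \frac1n\sum_{i=1}^n\ \min_{M_i\in O(d)}\mathbb E_{\mathcal D_i}\big(y-\hat h(M_ix)\big)^2 .$$

Its optimal value is 1, and the suboptimality of $\hat h$ is exactly

$$\operatorname{loss}(\hat h)=\min_{Q\in O(d)}\|\hat h-h\circ Q\|^2,\tag{2}$$

in the $L^2$ norm of the Gaussian measure. We study

$$\mathcal R(n,m)=\inf_{\hat h}\ \sup_{O_1,\dots,O_n}\mathbb E\operatorname{loss}(\hat h),$$

where $\hat h$ may use all the data and the expectation includes the random $\theta$.

**Notation.** Put $\Lambda=\log d/\log\log d$, so that $\Lambda^\Lambda=d^{1-o(1)}$ and $C^\Lambda=d^{o(1)}$. For tensors and matrices, $\|\cdot\|$ is the Frobenius norm and $\sigma_p$ is the $p$th largest singular value. For random variables, $\|\cdot\|_q$ is the $L^q$ norm. Limits are taken as $d\to\infty$. Constants $C,c>0$ may depend on any parameter that is held fixed.

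## 3. INVARIANT MOMENT FRAMEWORK

A data-poor client cannot find the common coordinate system. It can, however, compute a very noisy matrix whose *mean* is a common frame, and report its data in that frame.

**Seeds.** A seed is a statistic $\hat F_0$ with $d$ rows that turns into $O\hat F_0$ when every $x$ is replaced by $Ox$. Given $\theta$, its mean at client $i$ is $O_iF_0$, where $F_0$ does not depend on $i$. All factors in the products below use disjoint samples.

One sample gives $\hat v=\sqrt d\,yx$ and $\hat T=\sqrt{N_3}\,yH_3(x)$. These are unbiased for the rotated $\theta_1$ and $\theta_3$. Viewing $\hat T$ as a $d\times d^2$ matrix, we enlarge a seed by

$$\hat F_{t+1}=\hat T(\hat F_t\otimes\hat F_t'),\qquad\text{so that}\qquad F_{t+1}=\theta_3(F_t\otimes F_t),\tag{3}$$

where $\hat F'_t$ is an independent copy of $\hat F_t$.

**The chain seed.** Fix an integer $\mu\ge1$ and put $\nu=(K-2)\mu+2$. Let $\hat\Theta_1,\dots,\hat\Theta_{2k}$ be averages of $y^\mu H_\nu(x)$ over batches of size $b$. Place them in a row and contract each neighboring pair along one index. Leave one index of $\hat\Theta_1$ free, and contract one index of $\hat\Theta_{2k}$ with $\hat v$.

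Each half of the row now has $w=(\nu-2)k$ unused indices. Contracting the two halves according to a permutation $\pi\in S_w$ gives a vector $\hat F_\pi\in\mathbb R^d$. The chain seed has these $w!$ vectors as its columns.

> **Algorithm 1** Invariant moment averaging
>
> **Input:** a seed, integers $r\ge1$ and $2\le L\le K$, and $\tau=d^{-2^{r+1}}$.
>
> 1. Each client forms independent copies $\hat F^{(1)},\dots,\hat F^{(L)}$ of $\hat F=[\hat F_r,\hat v]$.
> 2. It computes $\hat G=\hat F^{(1)T}\hat F^{(2)}$. With one more sample, it computes $\hat Z_l=(\hat F^{(1)}\otimes\dots\otimes\hat F^{(l)})^TyH_l(x)$ for $l\le L$.
> 3. The network computes the averages $\bar G$ (symmetrized) and $\bar Z_l$.
> 4. Let $W$ have a column $u/\sqrt\lambda$ for each eigenpair $(\lambda,u)$ of $\bar G$ with $\lambda\ge\tau^2/2$. Pad it with zeros to $d$ columns.
> 5. Output $\hat h(z)=\sum_{l\le L}\langle(W^T)^{\otimes l}\bar Z_l,H_l(z)\rangle$. Output $0$ instead if step 4 finds more than $d$ eigenpairs or if $\|\hat h\|^2>4K$.

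*Remark 1.* The messages $\hat G$ and $\hat Z_l$ do not depend on $O_i$, so we analyze them with $O_i=I$. Step 3 takes one pass up and down a spanning tree.

## 4. THEORETICAL RESULTS

**Assumptions.** The following hold throughout.

A1. (Shared model) $K\ge3$ is fixed, and the $\theta_l$ are independent standard Gaussian vectors in $V_l$.

A2. (Data) The samples follow (1), with all $z$, $\xi$ and $\theta$ independent.

A3. (Network) The transforms are chosen independently of $\theta$, $z$ and $\xi$, and the communication graph is connected.

We use five standard facts.

F1. A polynomial $P$ of degree at most $D$ in standard Gaussians, possibly vector valued, has $\|P\|_q\le q^{D/2}\|P\|_2$ for $q\ge2$. Also, $\mathbb E\|P\|^2$ is at least the sum of the squared coefficients of its monomials of degree $D$ [16].

F2. If such a $P$ is scalar and nonzero, then $\Pr(|P|\le t^D\|P\|_2)\le CDt$ [17].

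F3. A sum $Y$ of independent positive semidefinite $N\times N$ matrices, each of operator norm at most $a$, has $\Pr(\|Y\|_{op}\ge u)\le N2^{-u/a}$ for $u\ge6\|\mathbb EY\|_{op}$ [18].

F4. On $SO(d-1)$ with the Hilbert–Schmidt metric, a law $\mathbb P$ with smooth positive density $f$ relative to Haar measure satisfies $W_2(\mathbb P,\mathrm{Haar})\le(C/d)(\mathbb E_{\mathbb P}\|\nabla\log f\|^2)^{1/2}$. This combines the log-Sobolev inequality [19] with the transport inequality that it implies [20].

F5. Tensors of order less than $d-1$ that are invariant under the copy of $SO(d-1)$ fixing a vector $v\ne0$ are spanned by products of identity tensors and copies of $v$ [21].

With probability $1-o(1)$, we have $\|h\|^2\le2K$ and $\|\theta_3\|\le d^{3/2}$, and every $d^a\times d^{l-a}$ flattening of $\theta_l$ has squared operator norm at most $Cd^{\max\{a,l-a\}}$. The last bound holds because $\theta_l$ is an average of index permutations of a tensor with i.i.d. entries. In the upper bounds we work on this event. On it, Cauchy–Schwarz and F1 give, for fixed $\mu$ and $\nu$,

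$$\mathbb E\big[\langle u,y^\mu H_\nu(x)\rangle^2\mid\theta\big]\le C\|u\|^2\quad\text{for all }u.\tag{4}$$

**Analysis of Algorithm 1.** First, we show that (3) roughly squares the number of directions that a seed covers. The bound is uniform, so the seed may depend on $\theta_3$.

**Lemma 1.** *With probability $1-o(1)$, for all $1\le p,q\le d$ with $p^2q\ge100d(p+\min\{q,d-q\})$ and all matrices $F$ with $d$ rows,*

$$\sigma_{d-q+1}\big(\theta_3(F\otimes F)\big)\ge d^{-3/2}\sigma_p(F)^2 .$$

*Proof.* Fix orthogonal projections $P,P'$ of ranks $p,q$. The Gaussian tensor $(P'\otimes P\otimes P)\theta_3$ lies in a space of dimension $p^2q$ and has covariance at most $I$. Its total variance is at least $p^2q/6$, since each of the six index permutations contributes a nonnegative trace. So at least $p^2q/12$ eigenvalues of its covariance are at least $1/12$. Its norm is therefore below $2/d$ with probability at most $(C/d)^{p^2q/12}$.

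The pairs $(P,P')$ have a $d^{-3}$-net in operator norm of size at most $(Cd^4)^{d(p+\min\{q,d-q\})}$. A union bound and $\|\theta_3\|\le d^{3/2}$ give $\|(P'\otimes P\otimes P)\theta_3\|\ge1/d$ for all admissible pairs.

Let $P$ project onto the top $p$ left singular vectors of $F$, so that $FF^T\succeq\sigma_p(F)^2P$. Let $P'$ project onto the bottom $q$ left singular vectors of $\theta_3(F\otimes F)$. Then $q\,\sigma_{d-q+1}(\theta_3(F\otimes F))^2\ge\sigma_p(F)^4/d^2$. ∎

It follows that a seed only needs to cover a small power of $d$ directions.

**Lemma 2.** *Fix $r$ and $\epsilon'>2^{-r}$. Suppose that, with probability $1-o(1)$ over $\theta$, the seed has $\sigma_p(F_0)\ge1$ for some $p\ge d^{\epsilon'}$ and $\mathbb E[\|\hat F_0\|^2\mid\theta]\le B$. If $n\ge d^CB^{2^rL}$ for a large enough constant $C$, then Algorithm 1 has expected loss at most $K-L+o(1)$.*

*Proof.* We may assume that $p=\lceil d^{\epsilon'}\rceil$ and $1<2^r\epsilon'<3/2$. In each of the first $r-1$ steps, apply Lemma 1 with $d-q+1=\lfloor p^2/1000\rfloor$, and take this number as the new $p$. Afterwards $\sqrt d\ll p\le d^{3/4}$, so the last step allows $q=\lceil d/\log d\rceil$. Hence $F=[F_r,\theta_1]$ has $d-o(d)$ singular values of size at least $\tau$.

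The messages have means $F^TF$ and $N_l^{-1/2}(F^T)^{\otimes l}\theta_l$, and second moments at most $d^{O(1)}B^{2^rL}$. With probability $1-o(1)$, all averages are thus within $\tau^K/d$ of their means. Step 4 then keeps between $d-o(d)$ and $d$ eigenpairs, and $\|W\|_{op}\le\sqrt2/\tau$.

The nonzero columns of $FW$ are orthonormal up to an error $O(1/d)$ in operator norm. So $FW=PQ+O(1/d)$, where $Q$ is orthogonal and $P$ projects onto the range of $FW$. The degree-$l$ coefficient of $\hat h$ is therefore within $o(1)$ of $N_l^{-1/2}(Q^TP)^{\otimes l}\theta_l$.

It remains to remove $P$. For $l\ge2$, the flattening bound gives $\|\theta_l-P^{\otimes l}\theta_l\|^2\le Cd^{l-1}\operatorname{rank}(I-P)=o(N_l)$. For $l=1$, note that $(I-P)F$ vanishes on the retained eigenvectors, while $F$ has operator norm at most $\tau$ on their complement. Since $\theta_1$ is a column of $F$, we get $\|(I-P)\theta_1\|\le\tau$.

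The omitted degrees contribute $K-L$. The failure event contributes $o(1)$, because $\|\hat h\|^2\le4K$. ∎

Next, we bound the cost of the chain seed.

**Lemma 3.** *Let $w=(\epsilon+o(1))\Lambda$ with $0<\epsilon<1$ fixed. Suppose that either $b=1$, or $\mu=1$ and $b\le d^2$. A deterministic multiple of the chain seed satisfies the seed conditions of Lemma 2 with $p=d^{\epsilon-o(1)}$ and*

$$\log_dB\le\Big(\frac{2(K-1)\mu+2-2\log_db}{(K-2)\mu}+8\epsilon+o(1)\Big)w.\tag{5}$$

*Proof. Second moment.* Compute $\hat F_\pi$ by starting from $\hat v$ and absorbing $\hat\Theta_{2k},\dots,\hat\Theta_1$ in turn. Each step contracts the current tensor $Y$ with a fresh $\hat\Theta$ along $a$ indices, where $1\le a\le\nu-1$.

We claim that the result has expected squared norm at most $Cd^{\nu-a}\|Y\|^2/b$. By (4), this holds when $b=1$, and it holds for the centered part of $\hat\Theta$ for every $b$. When $\mu=1$, the mean is $\theta_K/\sqrt{N_K}$, whose flattenings have squared operator norm at most $C/d\le Cd^{\nu-a}/b$. This proves the claim. The numbers $\nu-a$ sum to $2k+w=\nu k$, so

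$$\mathbb E[\|\hat F_0\|^2\mid\theta]\le d^{\nu k+O(1)}b^{-2k}.\tag{6}$$

*Expansion of the mean.* Put $j=2k\mu$ and $e=Kj/2$. Each entry of $F_\pi=\mathbb E[\hat F_\pi\mid\theta]$ is a polynomial in $\theta$ of degree at most $j+1$. Keep only its terms of degree $j$ in $\theta_K$ and degree one in $\theta_1$.

By the product formula for Hermite polynomials [16], the part of $\mathbb E[\hat\Theta\mid\theta]$ of degree $\mu$ in $\theta_K$ is $N_K^{-\mu/2}$ times a sum with positive constant coefficients. The sum runs over all ways to contract $\mu-1$ pairs of indices between different factors of $\theta_K^{\otimes\mu}$ and to order the other $\nu$ indices.

The retained part of $F_\pi$ is thus $N_K^{-j/2}$ times a sum of at most $C^j$ tensor networks, with coefficients at least $C^{-j}$. Each network has $j$ vertices $\theta_K$, one leaf $\theta_1$, one free leg and $e$ summed edges.

One of these networks, $\Gamma_\pi$, expands every $\hat\Theta$ into a path along the row. It consists of a path from the free leg through all vertices to the leaf, together with the edges given by $\pi$. In particular, it is connected. An ordering of the half-edges at each vertex of $\Gamma_\pi$ determines $\pi$, so each isomorphism class arises from at most $(K!)^j$ permutations.

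We can therefore choose $\pi_1,\dots,\pi_{p_1}$ greedily, with $w!/C^j\le p_1\le w!$, so that $\Gamma_{\pi_s}$ does not occur in the expansion of $F_{\pi_t}$ for $t<s$. Note that $p_1=d^{\epsilon+o(1)}$.

*A large minor.* Let $\Delta(\theta)=\det(F_{\pi_t}[s])_{s,t\le p_1}$, where $[s]$ denotes the $s$th coordinate. Take the disjoint union of the $\Gamma_{\pi_s}$. Give the free leg of $\Gamma_{\pi_s}$ the index $s$, and give the summed edges distinct indices larger than $p_1$. This produces at least $((d/2)^e/e!)^{p_1}$ different monomials of degree $p_1(j+1)$.

In such a monomial, each index up to $p_1$ occurs once and every other index that is present occurs twice. The monomial therefore determines its network. Since $\Gamma_{\pi_s}$ is connected, any term of the determinant that yields the monomial must use $\Gamma_{\pi_s}$ in row $s$. By the greedy choice, only the identity permutation can do so, and there is no cancellation. Now F1 and $N_K^{-j}\ge d^{-2e}$ give

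$$\mathbb E\Delta^2\ge\big(d^{-e-O(1)}\big)^{p_1}.$$

Apply F2 with $D=p_1(j+1)$ and $t=d^{-2\epsilon}$. With probability $1-o(1)$,

$$\prod_{s\le p_1}\sigma_s(F_0)\ge|\Delta|\ge\lambda^{p_1},\qquad\lambda^2=d^{-e-4\epsilon j-O(1)}.$$

By (6), $\sigma_1(F_0)\le d^{O(\Lambda)}\lambda$. Hence $p=\lceil p_1/\log d\rceil$ satisfies $\sigma_p(F_0)\ge\lambda d^{-O(\Lambda/\log d)}\ge\lambda/d$. Multiply the seed by $d/\lambda$. Then (5) follows from (6), $e=K\mu k$, $w=(K-2)\mu k$ and $j\le2w$. ∎

**Information carried by one client.** In Lemmas 4–6, fix $1\le\alpha<2$ and $\beta>0$, put $\delta=2-\alpha$, and assume that $m\le d^\alpha$.

Let the $O_i$ be independent and Haar distributed. Write $O_i=U_iR_i$, where $U_i$ is Haar on $O(d)$ and $R_i$ is independently Haar on the copy of $SO(d-1)$ that fixes $\theta_1$. We reveal $\theta_1$ and all $U_i$, which can only help, and we condition on them.

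Put $\vartheta=(\theta_l)_{l\ge2}\in V=\bigoplus_{l\ge2}V_l$ and $\phi(x)=(N_l^{-1/2}H_l(x))_{l\ge2}$. Let $\rho$ be the action of rotations on $V$. After undoing $U_i$ and subtracting the linear part, a client observes a Gaussian design $X=(x_1,\dots,x_m)$ and the label vector

$$y=\Phi\rho(R)\vartheta+\xi,$$

where $\Phi$ has rows $\phi(x_a)^T$. Call this law $P_\vartheta$, and let $\mathcal L_\vartheta$ be its density relative to the mixture $\mathbb Q=\mathbb E_\vartheta P_\vartheta$. Under $\mathbb Q$, the vector $\tilde y=(I+\Phi\Phi^T)^{-1/2}y$ is standard Gaussian given $X$. Define

$$S=\Phi^T\Phi,\qquad\tilde\Phi=(I+\Phi\Phi^T)^{-1/2}\Phi,\qquad A=\tilde\Phi^T\tilde\Phi=S(I+S)^{-1}.$$

On $V^{\otimes j}$, let $\Sigma_j$ be the symmetrizer, and let $\Pi_j=\mathbb E_R\,\rho(R)^{\otimes j}$ be the projection onto invariants. These two projections commute. Mehler's formula, averaged over $R$, gives

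$$\mathcal L_\vartheta=1+\sum_{j\ge1}\mathcal L^{(j)},\qquad\mathcal L^{(j)}=\big\langle\tilde\Phi^{\otimes j}\Pi_jH_j(\vartheta),H_j(\tilde y)\big\rangle.\tag{7}$$

Moments of $\mathcal L_\vartheta$ are taken with $\vartheta$ independent of the data, which are drawn from $\mathbb Q$. Given $X$, the terms of (7) are orthogonal, with second moments

$$a_j=\operatorname{tr}(\Sigma_j\Pi_jA^{\otimes j})\ \le\ s_j:=\operatorname{tr}(\Pi_jS^{\otimes j}).$$

We first show that the low-order terms are concentrated on few invariants of $\vartheta$.

**Lemma 4.** *(i) For every small enough fixed $\gamma>0$, we have $\mathbb Es_j\le d^{-\delta j/3}$ for $1\le j\le2d^{2\gamma}$.*

*(ii) For $j\le J:=\lceil3c_\alpha\beta\Lambda/\delta\rceil$ there are subspaces $\mathcal W_j\subset\operatorname{Sym}^jV$, independent of $X$ and of total dimension at most $d^{\beta+o(1)}$, with the following property. If $P_j^\perp$ projects onto the complement of $\mathcal W_j$ in $\operatorname{Sym}^jV$, then*

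$$\mathbb E\operatorname{tr}(P_j^\perp\Pi_jS^{\otimes j}\Pi_j)\le d^{-c_\alpha\beta\Lambda+O(1)}.$$

*Proof.* Expand $S^{\otimes j}$ over $j$-tuples of samples, and partition the $j$ positions into blocks that use the same sample. Give each position $t$ a degree $l_t\in[2,K]$. For a block $B$, put $\mu_B=|B|$ and $l_B=\sum_{t\in B}l_t$.

The product formula writes $\bigotimes_{t\in B}N_{l_t}^{-1/2}H_{l_t}(x)$ as $\sum_{\nu\le l_B}T_{B,\nu}H_\nu(x)$. If $\mu_B=1$, only $\nu=l_B$ occurs. The map $T_{B,\nu}$ commutes with rotations. It is a sum of at most $l_B^{l_B}$ terms, each of which inserts $(l_B-\nu)/2$ identity tensors of norm $\sqrt d$. Hence

$$\|T_{B,\nu}\|_{op}^2\le l_B^{3l_B}d^{-(l_B+\nu)/2}.$$

A *type* $\omega$ consists of the partition, the degrees $l_t$, and one $\nu_B$ for each block. Let $|\omega|$ be its number of blocks and $T_\omega=\bigotimes_BT_{B,\nu_B}$. Hermite orthogonality, and Cauchy–Schwarz over the degrees $l_t$, give

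$$\mathbb ES^{\otimes j}\preceq K^j\sum_\omega m^{|\omega|}T_\omega T_\omega^T .$$

There are at most $(Cj)^{Cj}$ types, and $\operatorname{rank}\Pi_j\le(Cj)^{Cj}$ by F5. So a type contributes at most $(Cj)^{Cj}d^{-\sum_B\kappa_B}$ to either trace in the lemma, where

$$\kappa_B=(l_B+\nu_B)/2-\alpha .$$

We have $\kappa_B\ge\max\{\mu_B,2\}-\alpha\ge\delta\mu_B/2$. Thus $\mathbb Es_j\le(Cj)^{Cj}d^{-\delta j/2}$, which proves (i).

For (ii), define the *excess* of a block by

$$\chi_B=\tfrac12\min\{(\nu_B-2)_+,\ l_B-2\mu_B\}.$$

We claim that $\kappa_B\ge c_\alpha\chi_B$. This is clear if $\nu_B\le2$. Otherwise, we use $\alpha\ge1$ and $\chi_B\le(K-2)\mu_B/2$ to get

$$\kappa_B=\frac{l_B-2\mu_B}2+\frac{\nu_B-2}2+(\mu_B+1-\alpha)\ge2\chi_B+\delta\mu_B\ge c_\alpha\chi_B .$$

Let $\mathcal W_j$ be spanned by the ranges of $\Sigma_j\Pi_jT_\omega$ over all types with $\sum_B\chi_B\le\beta\Lambda$. The projection $P^\perp_j$ removes these types. Since $(CJ)^{CJ}=d^{O(1)}$, the remaining types give the stated trace bound.

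It remains to bound the dimension. Represent a block by one vertex of degree $\nu_B$ if the first term in $\chi_B$ attains the minimum. Otherwise represent it by $\mu_B$ vertices of degrees $l_t$, and enlarge the range of $T_{B,\nu_B}$ to $\bigotimes_tV_{l_t}$. Label a vertex by $((l_t)_{t\in B},\nu_B)$ in the first case and by $l_t$ in the second.

By F5, the range of $\Pi_jT_\omega$ lies in the span of vectors indexed by multigraphs on these vertices, with unmatched half-edges capped by $\theta_1$. Isomorphic labeled graphs give the same vector after $\Sigma_j$ is applied. Moreover, $\frac12\sum_v(\deg v-2)_+=\sum_B\chi_B$.

Each such graph consists of a spanning forest, at most one more edge per component, and at most $\beta\Lambda$ further edges. The forest, its labels and the single extra edges can be chosen in at most $C^j$ ways up to isomorphism. The further edges can be chosen in at most

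$$\binom{J^2+\lceil\beta\Lambda\rceil}{\lceil\beta\Lambda\rceil}\le(C\Lambda)^{\beta\Lambda+1}\le d^{\beta+o(1)}$$

ways. Summing over $j\le J$ proves (ii). ∎

This counting fails for large $j$. We control those terms through second-order concentration on the group, in the spirit of [22].

**Lemma 5.** *There are $\gamma,c>0$ such that, outside a set of designs of probability $e^{-d^c}$,*

$$\sum_{j>d^{2\gamma}}a_j\le e^{-d^c}\qquad\text{and}\qquad\Pr(\mathcal L_\vartheta<1/2\mid X)\le e^{-d^c}.$$

*Proof.* Take $\gamma$ small in terms of $\delta$ and $K$. Let $\phi_{l,a}$ be the $d\times d^{l-1}$ flattening of $N_l^{-1/2}H_l(x_a)$, and put $\Omega=\sum_a\sum_{l\ge2}\phi_{l,a}\phi_{l,a}^T$. Call $X$ good if

$$\|S\|_{op}\le d^\gamma,\qquad\|\Omega\|_{op}\le d^{\alpha-1+\gamma},\qquad s_j\le d^{-\delta j/4}\ \ (1\le j\le2d^{2\gamma}).$$

By F1, all $\|\phi(x_a)\|^2$ are at most $d^{\gamma/2}$, except with probability $e^{-d^c}$. Since $\mathbb ES\preceq I$ and $\mathbb E\Omega=(K-1)(m/d)I$, the first two conditions follow from F3 applied to the truncated summands. The third follows from Lemma 4(i) and F1 with $q=d^\gamma$, because $s_j=\|\Phi^{\otimes j}\Pi_j\|^2$ and $\Phi^{\otimes j}$ has degree at most $Kj$ in $X$. Each condition fails with probability at most $e^{-d^c}$.

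Fix a good $X$ and put $t=1+d^{-\gamma}/4$, so that $t\|A\|_{op}\le1-d^{-\gamma}/4$. The generating function for traces on symmetric powers gives

$$\sum_{j\ge0}t^ja_j=\mathbb E_Re^{\Psi(R)},\qquad\Psi(R)=-\log\det\big(I-tA^{1/2}\rho(R)A^{1/2}\big)=\sum_{k\ge1}\frac{t^k}kp_k(R),$$

where $p_k(R)=\operatorname{tr}[(A\rho(R))^k]$.

*Size of $\Psi$ and its gradient.* We have $\mathbb Ep_k^2=\operatorname{tr}(\varsigma\,\Pi_{2k}A^{\otimes2k}\Pi_{2k})$ for a permutation $\varsigma$ of the tensor factors. So $\mathbb Ep_k^2\le s_{2k}\le d^{-\delta k/2}$ for $k\le d^{2\gamma}$. For larger $k$ we use $t^k|p_k|\le m(1-d^{-\gamma}/4)^k$. Together these give $\sum_kt^k\|p_k\|_2=o(1)$.

The function $p_k$ is a sum of matrix coefficients of tensor powers of $\mathbb R^d$ of order at most $Kk$. The Casimir operator on these powers has norm at most $(Kk)^2d$, so $\|\nabla p_k\|_2\le Kk\sqrt d\,\|p_k\|_2$. Hence

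$$\mathbb E\Psi=o(1),\qquad g:=\|\nabla\Psi\|_2=o(\sqrt d).$$

*The Hessian.* Let $Z$ be skew-symmetric with $\|Z\|=1$, and let $\dot Z$ be its infinitesimal action on $V$. Since $A\preceq S$, we have $\|\dot ZA^{1/2}\|^2\le K^2\|\Omega\|_{op}$. Put $Y(s)=tA^{1/2}\rho(Re^{sZ})A^{1/2}$ and $D=(I-Y(0))^{-1}$, so that $\|D\|_{op}\le4d^\gamma$. At $s=0$,

$$\Psi''=\operatorname{tr}(DY'')+\operatorname{tr}(DY'DY').$$

Here $\|Y'\|^2\le C\|\Omega\|_{op}$. The nuclear norm of $Y''$ is at most $t\|A^{1/2}\rho(R)\dot Z\|\,\|\dot ZA^{1/2}\|\le C\|\Omega\|_{op}$, where the first factor is bounded by using $RZR^T$ in place of $Z$. So the Hessian of $\Psi$ is everywhere bounded in operator norm by $\lambda=Cd^{\alpha-1+3\gamma}=o(d)$.

*The exponential moment.* Let $\mathbb P$ have density proportional to $e^\Psi$, and let $W$ be its $W_2$ distance from Haar measure. The function $\|\nabla\Psi\|$ is $\lambda$-Lipschitz, so F4 gives $W\le(C/d)(g+\lambda W)$. Thus $W\le Cg/d$. A Taylor expansion along an optimal coupling yields

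$$\log\mathbb Ee^\Psi\le\mathbb E_{\mathbb P}\Psi\le\mathbb E\Psi+gW+\lambda W^2/2=o(1).$$

Therefore $\sum_jt^ja_j\le2$, and the first claim follows.

For the second claim, $\mathcal L^{(j)}$ has degree at most $2j$ in $(\vartheta,\tilde y)$. With $q=d^\gamma$, F1 gives $\sum_{1\le j\le d^{2\gamma}}\|\mathcal L^{(j)}\|_q\le\sum_{j\ge1}q^jd^{-\delta j/8}=o(1)$. Apply Markov's inequality in $L^q$ to these terms and in $L^2$ to the rest. ∎

Combining the two lemmas, we can replace the whole network by a short summary of $\vartheta$. The quantization step follows the entropy method of [23].

**Lemma 6.** *There is a discrete function $\iota(\vartheta)$ of entropy at most $d^{\beta+o(1)}$ with the following property. Let $\vartheta'$ be a conditionally independent copy of $\vartheta$ given $\iota$. If $n\le d^{c'\Lambda}$ for a fixed $c'<c_\alpha\beta$, then $\mathbb E\,\mathrm{TV}(P_\vartheta^{\otimes n},P_{\vartheta'}^{\otimes n})\to0$.*

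*Proof.* Let $f_1,f_2,\dots$ be the orthonormal functions $\langle u,H_j(\vartheta)\rangle$, where $u$ runs through orthonormal bases of the $\mathcal W_j$. Let $\iota$ record their values rounded to multiples of $d^{-\log d}$. Each rounded value has entropy $O(\log^2d)$, which gives the entropy bound.

By (7),

$$\mathcal L_\vartheta=1+\sum_sf_s(\vartheta)\,\mathbb E[f_s\mid X,y]+\mathrm{res},$$

where the conditional expectation is the posterior mean. On good designs the residual has mean square at most $d^{-c_\alpha\beta\Lambda+O(1)}$. This follows from Lemma 4(ii) for $j\le J$, Lemma 4(i) for $J<j\le d^{2\gamma}$, and Lemma 5 for larger $j$.

Conditional expectation contracts $L^2$. So the sum over $s$ changes by at most $d^{\beta+o(1)-2\log d}$ in mean square when $\vartheta$ is replaced by $\vartheta'$.

For $u,u'\ge0$ we have $(\sqrt u-\sqrt{u'})^2\le2(u-u')^2+\mathbf 1\{u<1/2\}$. With Lemma 5, the expected squared Hellinger distance between $P_\vartheta$ and $P_{\vartheta'}$ is therefore at most $d^{-c_\alpha\beta\Lambda+O(1)}$. Squared Hellinger distance is subadditive over clients, and its square root bounds total variation. ∎

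The last lemma converts an information bound into a loss bound. For $l\ge3$, let $u_l$ be the unit vector in the direction of the degree-$l$ Hermite coefficient of $\hat h$, chosen arbitrarily if that coefficient vanishes. Put $Y_l=\max_Q|\langle u_l,Q^{\otimes l}\theta_l\rangle|$. Then

$$\operatorname{loss}(\hat h)\ge\sum_{l=3}^K\frac{\|\theta_l\|^2-Y_l^2}{N_l},\tag{8}$$

and every summand is nonnegative.

**Lemma 7.** *If the mutual information between $\hat h$ and $\theta_l$ is at most $\mathcal I$, then $\mathbb EY_l^2\le C(\mathcal I+d^2)$.*

*Proof.* The orbit of a fixed unit tensor has $\varepsilon$-covering number at most $(C/\varepsilon)^{d^2}$. For fixed $u_l$, Dudley's bound gives $\mathbb EY_l\le Cd$, and Gaussian concentration gives $\mathbb Ee^{Y_l^2/8}\le e^{Cd^2}$. Now apply the Donsker–Varadhan inequality. ∎

**The learning curve.** We can now state the main result. Recall that $c_\alpha=2(K-\max\{\alpha,1\})/(K-2)$.

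**Theorem 1.** *Suppose that A1–A3 hold. Let $m=d^{\alpha+o(1)}$ with $\alpha\ge0$ fixed, and fix a non-integer $\beta>2$. Then*

$$\mathcal R(n,m)\to\max\{K-\lfloor\beta\rfloor,0\}$$

*in each of the following cases:*

*(a) $\alpha<2$, $m\ge\log d$, and $\log n=(c_\alpha\beta+o(1))\log^2d/\log\log d$;*

*(b) $\alpha>2$ and $nm=d^{\beta+o(1)}$.*

*In case (a), Algorithm 1 attains the limit in time $n^{O(1)}$, with messages of $d^{O(1)}$ real numbers.*

*Proof. Upper bound in (a).* Put $L=\min\{K,\lfloor\beta\rfloor\}<\beta$. If $\alpha\ge1$, take $\mu=1$ and $b=\lfloor m/\log d\rfloor$. If $\alpha<1$, take $b=1$ and $\mu$ large. For any fixed $\eta>0$, the fraction in (5) can thus be made at most $c_\alpha+\eta$.

Take $\epsilon=(1+\eta)2^{-r}$ in Lemma 3. Lemma 2 then applies as soon as

$$\log_dn\ge L(1+\eta)(c_\alpha+\eta+8\epsilon+o(1))\Lambda .$$

This holds for small $\eta$ and large $r$. Each client uses $O(\Lambda)\le\log d$ batches. The matrix $\hat F$ has $(w!)^{2^r}+1=d^{O(1)}$ columns, and direct evaluation takes time $d^{O(\Lambda)}=n^{O(1)}$.

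*Lower bound in (a).* Choose $\beta_1\in(\beta,\lceil\beta\rceil)$ and $\alpha_1\in(\max\{\alpha,1\},2)$ with $c_{\alpha_1}\beta_1>c_\alpha\beta$. Apply Lemma 6 with these parameters.

Data generated from $\vartheta'$, together with $\theta_1$ and the $U_i$, carry at most $d^{\beta_1+o(1)}$ nats about $\vartheta$. For an estimator run on such data, Lemma 7 gives $\mathbb EY_l^2=o(N_l)$ for every $l>\beta$. By Lemma 6 the same holds for the true data, since $Y_l^2/N_l\le\|\theta_l\|^2/N_l$ has bounded second moment. Now use (8).

*Case (b).* Even with known rotations, the data carry at most $\frac{nm}2\log(1+K)$ nats about $\theta$. Lemma 7 and (8) give the lower bound.

The upper bound is the usual covering argument [7, 8]. Take a finite net $\mathcal N$ of $\{\|h\|^2\le2K\}\times O(d)^n$ that approximates all client regression functions $f_i=h\circ O_i^T$ to within $d^{-1/2}$. It can be chosen with $\log|\mathcal N|\le C(d^K+nd^2)\log d$. If $P$ is the law of all the data, the maximum likelihood estimate $\hat P$ over $\mathcal N$ satisfies [24]

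$$\mathbb E\Big[-2\log\int\sqrt{dP\,d\hat P}\Big]\le\min_{P'\in\mathcal N}\mathrm{KL}(P\|P')+2\log|\mathcal N|.$$

The bracket equals $-2m\sum_i\log\mathbb E_xe^{-(f_i-\hat f_i)^2/8}$. By F1 and the Paley–Zygmund inequality, this is at least $cm\sum_i\|f_i-\hat f_i\|^2\ge c\,nm\operatorname{loss}(\hat h)$. The event $\|h\|^2>2K$ contributes $o(1)$ to the risk, so

$$\mathcal R(n,m)\le C\Big(\frac{d^K}{nm}+\frac{d^2}m\Big)\log d+o(1).$$

This settles $\beta>K$.

For $\beta<K$, put $L=\lfloor\beta\rfloor$ and use the corresponding net of models of degree $L$. Now $\log|\mathcal N|\le C(d^L+nd^2)\log d\le nm\,d^{-c}$. Choose the net point that minimizes the average squared error, with each term truncated at $\log d$. By F1, truncation changes each expected error by $o(1)$. By Hoeffding's inequality, the truncated averages converge uniformly over $\mathcal N$. The selected model therefore has expected loss at most $K-L+o(1)$. ∎

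*Remark 2.* The limit in Theorem 1 is the familiar staircase of one learner with $d^\beta$ samples [25]. Above $m=d^2$, the network is worth $nm$ samples. Below it, multiplying the number of clients by $d^{c_\alpha}$ multiplies its worth by only about $\log d$. Since $\mathcal R$ is nonincreasing in $n$ and $m$, polynomially many clients with $m\le d^{2-\delta}$ have risk at least $K-2-o(1)$.

*Remark 3.* For $K=3$ and $\log d\le m\le d$, learning the model takes $\exp((12+o(1))\log^2d/\log\log d)$ clients. As $\alpha$ rises from 1 to 2, the constant falls only from 12 to 6. For every fixed $\alpha>2$, fewer than $d$ clients suffice.

The transforms in [2] are affine. Case (a) extends to them, with no bound on their condition numbers.

**Corollary 1.** *Replace $x=O_iz$ in (1) by $x=M_iz+t_i$, with arbitrary invertible matrices $M_i$ and arbitrary vectors $t_i$, and keep the loss (2). If $m\ge d\log d$, then Theorem 1(a) still holds.*

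*Proof.* The lower bound is immediate. For the upper bound, make two changes to Algorithm 1.

First, replace each $H_l(x)$ in steps 1 and 2 by

$$\operatorname{Re}\big(x-x_1+\mathrm i(x_2-x_3)\big)^{\otimes l}/\sqrt{l!},$$

using three fresh feature vectors. When $(M_i,t_i)=(I,0)$, its conditional mean given $x$ is $H_l(x)$, as the generating function shows. The vector in parentheses is then a circular complex Gaussian, so (4) still holds.

Second, carry out each contraction of two feature indices through its own matrix $\hat g$. This is the inverse sample covariance of $2d$ fresh differences of feature vectors, scaled to have mean $(M_iM_i^T)^{-1}$. When $M_i=I$, the inverse Wishart moments give $\mathbb E\hat g^2\preceq CI$.

The messages now do not depend on $(M_i,t_i)$, and their means are unchanged. Their second-moment bounds grow by a factor $C^{\Lambda}=d^{o(1)}$. The $O(\Lambda)$ matrices $\hat g$ use $o(m)$ samples. ∎

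The estimator in case (b) searches a net. Polynomial time is also possible for every $\alpha>2$, at the cost of more clients.

**Theorem 2.** *Suppose that A1–A3 hold and $m=d^{\alpha+o(1)}$ with $\alpha>2$. There is a constant $C=C(K,\alpha)$ such that Algorithm 1, with a suitable seed and $n=\lceil d^C\rceil$ clients, has expected loss $o(1)$ and runs in time $d^{O(1)}$.*

*Proof.* Fix $0<\epsilon<\min\{1/20,(\alpha-2)/4\}$ and put $p=\lceil d^\epsilon\rceil$. Let $M=\sqrt{2/d}\,\theta_2$, which is a normalized GOE matrix. Let $\hat M_0,\hat M_1,\dots$ be its empirical Hermite estimates from batches of size $b=\lfloor m/(p\log d)\rfloor$. The seed has columns $v_0,\dots,v_{p-1}$, where

$$v_{-1}=0,\qquad v_0=\hat v,\qquad v_{j+1}=\hat M_jv_j-v_{j-1}.$$

Their means are $U_j(M)\theta_1$, where the $U_j$ are the orthonormal polynomials of the semicircle law.

With probability $1-o(1)$, every eigenvalue of $M$ is within $d^{-1/2}$ of its semicircle quantile [26]. On that range, $|U_j|\le Cp$ and $|U_j'|\le Cp^3$. So $d^{-1}\langle U_j(M)\theta_1,U_k(M)\theta_1\rangle$ has conditional mean $\mathbf 1\{j=k\}+O(p^4d^{-1/2})$ and conditional variance $O(p^4/d)$ given $M$. Hence $\sigma_p(F_0)\ge1$ with probability $1-o(1)$.

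For the second moment, write

$$v_j=U_j(M)v_0+\sum_{t<j}U_{j-1-t}(M)(\hat M_t-M)v_t .$$

Given $\theta$, these terms are orthogonal. By (4),

$$\mathbb E\|v_j\|^2\le Cp^2d^2+\frac{Cp^3d^2}b\max_{t<j}\mathbb E\|v_t\|^2 .$$

Since $p^3d^2/b\to0$, we may take $B=d^{O(1)}$. Apply Lemma 2 with $L=K$ and $2^{-r}<\epsilon$. ∎

## 5. CONCLUDING REMARKS

In the model studied here, private input rotations are compatible with linear speedup once each client holds polynomially more than $d^2$ samples. With polynomially fewer, but at least $\log d$, the shared model can still be learned. The number of clients is then quasi-polynomial, and we found its exponent exactly to leading order. This does not conflict with the stationarity analysis of [2], which assumes a strongly convex lower level and a growing number of samples per client.

The results are asymptotic, and they rely on Gaussian features and a Gaussian random scalar-valued polynomial. The window $m=d^{2+o(1)}$, the exact law for $m<\log d$, and the corresponding law for trained networks remain open.
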